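# Trace Lasso and group Lasso: sharp limits on approximating one by the other

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trace Lasso $\|X\operatorname{Diag}(w)\|_*$ is meant to act like a group Lasso whose groups are supplied by the design. We determine how far this analogy extends, in terms of the multiplicative distortion between norms. Over designs with $n$ rows, the best sum of weighted group norms, with any number of overlapping groups, has worst-case distortion of order exactly $\sqrt{n/\log n}$. The plain $\ell_2$-norm already achieves $\sqrt n$. The same example gives a denoising problem with structured noise in which the trace Lasso has risk $O(\log n)$ and every such sum has risk at least of order $n$. Conversely, the norms $\|P\operatorname{Diag}(w)\|_*$ contain the group Lasso with disjoint groups, but not its overlapping versions. The worst-case distortion is exactly $\sqrt D$ for sums in which each variable belongs to at most $D$ groups, and of order $p^{1/4}$ for the latent group Lasso on $p$ variables.

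## 1 Introduction

When covariates are strongly correlated, it is natural to select them together. The group Lasso [2] does so for groups specified by the user. Two extensions allow the groups to overlap: one sums the norms of the groups [3], and the other splits the parameter vector into latent parts [4].

Grave, Obozinski and Bach [1] proposed to dispense with groups. Their trace Lasso is a convex surrogate for the rank of the selected covariates. They showed that the norms $\|P\operatorname{Diag}(w)\|_*$ include the $\ell_1$-norm, the $\ell_2$-norm and every group Lasso with disjoint groups. They asked what other matrices $P$ give, and suggested that the trace Lasso should behave like a dedicated group norm whenever one is available.

There are two natural ways to strengthen this picture. One could try to show that the trace Lasso is always close to a group Lasso with well-chosen groups. The groups could then be computed once, avoiding the eigenvalue decomposition at each iteration of the algorithm of [1]. One could also try to extend the representation of [1] to overlapping groups. Both attempts lose polynomial factors. Our results are as follows:

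- In Section 3, we show that replacing the trace Lasso by a sum of group norms costs a factor $\Theta(\sqrt{n/\log n})$ in the worst case. The lower bound uses $2^n$ covariates. For each fixed $\varepsilon>0$, polynomially many covariates suffice for a factor $n^{1/2-\varepsilon}$.
- In Section 3.2, we turn this into a separation of risks, $\log n$ against $n$, for a denoising problem with structured noise.
- In Section 4.1, we show that representing sums of group norms with overlap $D$ costs exactly $\sqrt D$ in the worst case over all dimensions. With unrestricted overlap, the cost can be a small positive power of $p$.
- In Section 4.2, we show that representing the latent group Lasso costs $\Theta(p^{1/4})$ in the worst case.

**Notations.** We write $\circ$ for the entrywise product and $[m]=\{1,\dots,m\}$. The trace, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{op}$ and $\|\cdot\|_F$. The columns of the matrix defining a trace Lasso are denoted $x_i$. If $E$ is a list of variables, possibly with repetitions, $w_E$ is the vector whose entries are the square roots of the multiplicities in $E$. Thus $\|w_E\|_2^2=|E|$, and $\|P\operatorname{Diag}(w_E)\|_*$ is the trace norm of the matrix whose columns are listed by $E$. The letters $c,c_0,C$ denote positive absolute constants.

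## 2 Penalties and distortion

### 2.1 Related work

Several methods derive groups from the design, for example by clustering the covariates [6]. Our lower bounds allow the groups and weights to depend on the design in any way.

The closest results come from the geometry of normed spaces. Pisier [7] proved that the trace norm on all $n\times n$ matrices needs distortion of order $\sqrt n$ to embed into $\ell_1$; see [8] for algorithmic consequences. That obstruction comes from the lack of unconditional structure, whereas a trace Lasso is invariant under all sign changes. Kwapień and Schütt [9] showed that the sign-invariant space $\ell_2(\ell_1)$ is far from $\ell_1$ by comparing two distributions of supports; see also [10]. We follow this general strategy, with a different inequality that concerns rank. The analogous question for set functions, approximating submodular functions by coverage functions, is studied in [11]. We know of no earlier lower bound for the approximation problems below. Borrowed tools are credited where they are used.

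### 2.2 Three families of norms

For a matrix $P$ with nonzero columns and any number of rows, let
$$\Omega_P(w)=\|P\operatorname{Diag}(w)\|_*.$$
We call this family $\mathcal T$. It is the family of [1], up to rescaling the variables. A *design* is a matrix $X$ with unit columns. Since $\|X\operatorname{Diag}(w)\|_F=\|w\|_2$,
$$\|w\|_2\le\Omega_X(w)\le\sqrt{\operatorname{rank}(X\operatorname{Diag}(w))}\,\|w\|_2. \tag{1}$$

A *group norm* is a norm given by a finite sum
$$N(w)=\sum_g\|d^g\circ w\|_2,\qquad d^g\in\mathbb R_+^p .$$
This is the weighted overlapping group Lasso of [3], and we call this family $\mathcal G$. The *overlap* is the largest number of vectors $d^g$ that are nonzero at a single coordinate.

The *latent group Lasso* [4, 5], for groups $g$ covering $[p]$ and weights $c_g>0$, is the minimum of $\sum_g c_g\|v^g\|_2$ over decompositions $w=\sum_g v^g$ with $v^g$ supported in $g$. Its dual norm is $\max_g\|u_g\|_2/c_g$.

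**Definition 1.** The distortion $\operatorname{dist}(f,\mathcal C)$ of a norm $f$ from a family $\mathcal C$ is the infimum of the numbers $K$ such that some $f'\in\mathcal C$ satisfies $f'\le f\le Kf'$ everywhere.

Lower bounds for $\operatorname{dist}(\Omega_X,\mathcal G)$ extend, with a loss of $\sqrt2$, to all penalties $\sum_g\|L_gw\|_2$ with arbitrary matrices $L_g$. These include fused and standardized group penalties. Indeed, let $d$ be the vector of column norms of $L$, and let $\sigma$ be a vector of random signs. The Khintchine–Kahane inequality [12] gives
$$2^{-1/2}\|d\circ w\|_2\le\mathbb E\|L(\sigma\circ w)\|_2\le\|d\circ w\|_2,$$
while $\Omega_X(\sigma\circ w)=\Omega_X(w)$.

## 3 Approximating the trace Lasso by groups

By (1), the $\ell_2$-norm approximates every trace Lasso with $n$ rows within a factor $\sqrt n$. In the worst case, arbitrary groups improve on this by only $\sqrt{\log n}$. The *sign design* has one column $x/\sqrt n$ for each $x\in V=\{-1,1\}^n$.

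**Proposition 1.** *Let $n\ge2$.*

*(a) Every design $X$ with $n$ rows satisfies $\operatorname{dist}(\Omega_X,\mathcal G)\le C\sqrt{n/\log n}$.*

*(b) The sign design satisfies $\operatorname{dist}(\Omega_X,\mathcal G)\ge c\sqrt{n/\log n}$.*

*(c) For each $\varepsilon\in(0,1/2)$ there is $a$ such that, for all large $n$, some design with $n$ rows and at most $n^a$ columns satisfies $\operatorname{dist}(\Omega_X,\mathcal G)\ge n^{1/2-\varepsilon}$.*

Part (a) is proved in Appendix C, with groups obtained by hashing the columns at several scales. For the lower bounds, we show that group norms cannot favor supports of logarithmic rank over well-conditioned supports of the same size.

### 3.1 Two random supports

Let $X$ be the sign design with $n\ge4$. Set $m=\lfloor n/4\rfloor$ and $r=\lceil512\log(2m)\rceil$. Draw $y$ uniformly in $V$, and define two random lists in $V$. All the draws below are independent.

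- **The list $A=(a_1,\dots,a_m)$.** Draw a uniform map $h:[n]\to[r]$ and uniform vectors $\epsilon_1,\dots,\epsilon_m\in\{-1,1\}^r$. Set $a_i(j)=y(j)\,\epsilon_i(h(j))$.
- **The list $B=(b_1,\dots,b_m)$.** Set $b_i=y\circ\eta_i$, where the entries of the $\eta_i$ are independent signs with mean $1/2$.

Every $a_i$ and every $b_i$ is uniform on $V$. The list $A$ spans at most $r$ dimensions, so (1) gives
$$\Omega_X(w)\le\sqrt r\,\|w\|_2\quad\text{for $w$ supported on }A. \tag{2}$$

For $B$, we use the following consequence of [13, Theorem 1.1]. Let a $k\times m$ matrix, with $k\ge2m$, have i.i.d. entries from a fixed bounded, centered, nondegenerate law. Then its smallest singular value is at least $c\sqrt k$ with probability at least $1-2e^{-ck}$, where $c$ depends only on the law.

Apply to the $b_i$ the contraction $b\mapsto\big((y_{2j-1}b_{2j-1}-y_{2j}b_{2j})/\sqrt2\big)_{j\le n/2}$. The images form such a matrix. Hence, with probability at least $1-2e^{-c_0n}$, the columns of $X$ listed by $B$ have smallest singular value at least $c_0$. On this event the $b_i$ are distinct, and
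$$\Omega_X(w)\ge c_0\sum_i|w(b_i)|\quad\text{for all }w. \tag{3}$$

The next proposition transfers dual certificates from $B$ to $A$. It is the main step, and is proved in Appendix A.

**Proposition 2.** *Let $\xi\in\mathbb R_+^m$ be a function of $B$ with $\|\xi\|_2\le1$, and let $u(x)=\frac1m\sum_i\mathbb E[\xi_i\mid b_i=x]$. There is a function $z\in(0,\infty)^m$ of $A$, with $\|z\|_2=1$, such that*
$$u(x)^2\,\mathbb E[z_i^{-2}\mid a_i=x]\le4\qquad\text{for all }i\in[m],\ x\in V.$$

*Proof of Proposition 1(b) and (c).* Fix $d\in\mathbb R_+^V$, and choose $\xi$ such that $\sum_i\xi_id(b_i)=\|d\circ w_B\|_2$. Jensen's inequality gives $\mathbb E[z_i\mid a_i=x]\ge u(x)/2$. Therefore, with $x$ uniform on $V$,
$$\mathbb E\|d\circ w_B\|_2=m\,\mathbb E[u(x)d(x)]\le2\,\mathbb E\sum_iz_id(a_i)\le2\,\mathbb E\|d\circ w_A\|_2. \tag{4}$$
Summing over groups, $\mathbb EN(w_B)\le2\,\mathbb EN(w_A)$ for every $N\in\mathcal G$. If $N\le\Omega_X\le KN$, then (2) and (3) give, for large $n$,
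$$K\ge\kappa(n):=\frac{\mathbb E\,\Omega_X(w_B)}{2\,\mathbb E\,\Omega_X(w_A)}\ge\frac{c_0m/2}{2\sqrt{rm}}.$$
This proves (b), after adjusting $c$ to cover small $n$.

For (c), fix $n_0$ with $\kappa(n_0)\ge n_0^{1/2-\varepsilon/2}$, and let $t=\lfloor\log n/\log n_0\rfloor$. Take the $t$-th Kronecker power of the sign design with $n_0$ rows, and pad it with zero rows. It has at most $n^{n_0}$ columns.

On vectors $w_1\otimes\dots\otimes w_t$, the trace Lasso is the product of the trace Lassos of the factors. Also, $\|d\circ(w_1\otimes\dots\otimes w_t)\|_2$ is a weighted Euclidean seminorm of each factor when the others are fixed. We may thus apply (4) to one factor at a time, using independent lists. This gives $K\ge\kappa(n_0)^t\ge(n/n_0)^{1/2-\varepsilon/2}$, which exceeds $n^{1/2-\varepsilon}$ for large $n$. ∎

### 3.2 Consequence for denoising

Suppose that we observe either the clean signal $w_A$, or the zero signal corrupted by the noise $w_B$. The two observations have the same energy, and the design enters only through the penalty. For a norm $f$, let $\operatorname{prox}_f(v)$ minimize $\frac12\|v-w\|_2^2+f(w)$, and define the risk
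$$R(f)=\mathbb E\|\operatorname{prox}_f(w_A)-w_A\|_2^2+\mathbb E\|\operatorname{prox}_f(w_B)\|_2^2 .$$

**Proposition 3.** *For the sign design with $n\ge4$, we have $R(\Omega_X/c_0)\le C\log n$. Every $N\in\mathcal G$ satisfies $R(N)\ge\lfloor n/4\rfloor/1000$.*

The lower bound covers all regularization parameters, since $\mathcal G$ is a cone. The proof is in Appendix B.

## 4 Approximating groups by the trace Lasso

The matrix $P$ is now free, and need not be a design.

### 4.1 Overlapping groups

The case $D=1$ of the next statement is the representation of [1].

**Proposition 4.** *For every $D\ge1$, the supremum of $\operatorname{dist}(N,\mathcal T)$, over all dimensions and all group norms with overlap at most $D$, is $\sqrt D$.*

*Proof. Upper bound.* Let $P$ have rows $d^g$. The triangle inequality over rows gives $\Omega_P\le N$. Let $M$ have rows $d^g\circ w/\|d^g\circ w\|_2$, with $0/0=0$. By Cauchy–Schwarz, $\|Mz\|_2^2\le\sum_g\|z_{\operatorname{supp}d^g}\|_2^2\le D\|z\|_2^2$. Hence $N(w)=\langle M,P\operatorname{Diag}(w)\rangle\le\sqrt D\,\Omega_P(w)$.

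*Lower bound.* Index the variables by $[m]^D$, and take as groups the slices $\{v:v_t=a\}$, with unit weights. Suppose $\Omega_P\le N\le K\Omega_P$. Then $\|x_v\|_2\le D$ for all $v$.

A *box* is a product of $D$ two-element subsets of $[m]$. Its corners are indexed by $\sigma\in\{0,1\}^D$, according to the order on each axis. Fix $s\ge2$. Color each box by the squared distances between the columns at its corners, rounded down to multiples of $s^{-2}$. The number of colors depends only on $s$ and $D$. The product Ramsey theorem [14, Section 5.1] states that, for $m$ large enough in terms of $s$, $D$ and the number of colors, some product of $D$ sets of size $s$ has all its boxes of one color. Identify this product with $[s]^D$.

Let $y_\sigma$ be the columns at the corners of one of its boxes. Write $\bar\sigma$ for the corner opposite to $\sigma$, and $\sigma^t$ for its neighbor in direction $t$. Enflo's inequality [15] states that
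$$\sum_\sigma\|y_\sigma-y_{\bar\sigma}\|_2^2\le\sum_\sigma\sum_t\|y_\sigma-y_{\sigma^t}\|_2^2.$$
So for some $\sigma$ and $t$, the lengths $\Delta=\|y_\sigma-y_{\bar\sigma}\|_2$ and $e=\|y_\sigma-y_{\sigma^t}\|_2$ satisfy $\Delta\le\sqrt D\,e$. Reversing some axes, assume $\sigma=0$.

Let $E$ be the diagonal of $[s]^D$, and let $L$ be the line through $(1,\dots,1)$ in direction $t$. All squared distances between distinct columns of $E$ are within $s^{-2}$ of $\Delta^2$. Those of $L$ are within $s^{-2}$ of $e^2$.

Let $Y$ be the matrix of the columns of $L$, and let $\Pi=I-\mathbf 1\mathbf 1^\top/s$. Then $\|\Pi Y^\top Y\Pi-\frac{e^2}{2}\Pi\|_{op}\le1/s$ and $\|Y-Y\Pi\|_*\le D\sqrt s$. It follows that
$$\big|\Omega_P(w_L)-(s-1)e/\sqrt2\big|\le(D+1)\sqrt s,$$
and likewise for $E$ with $\Delta$. Since $N(w_E)=Ds$ and $N(w_L)=s+(D-1)\sqrt s$, we obtain
$$Ds\le K\Omega_P(w_E)\le K\big(\sqrt D\,\Omega_P(w_L)+O_D(\sqrt s)\big)\le K\big(\sqrt D\,s+O_D(\sqrt s)\big).$$
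Let $s\to\infty$. ∎

The Ramsey argument needs a huge dimension. A different argument, given in Appendix D, shows that the loss can be polynomial in $p$. The exponent it gives is very small.

**Proposition 5.** *For all large $p$, some group norm $N$ on $\mathbb R^p$ satisfies $\operatorname{dist}(N,\mathcal T)\ge p^{c}$.*

### 4.2 Latent groups

For the latent group Lasso we obtain the exact exponent. The proof is in Appendix E.

**Proposition 6.** *Every latent group Lasso $N$ on $\mathbb R^p$ satisfies $\operatorname{dist}(N,\mathcal T)\le\sqrt2\,p^{1/4}$. If $p=q^2$ for a prime power $q$, and the groups are the lines of the affine plane $\mathbb F_q^2$ with unit weights, then $\operatorname{dist}(N,\mathcal T)\ge p^{1/4}/2$.*

## 5 Conclusion

The trace Lasso and the group Lasso agree on disjoint groups, but each family contains norms that are polynomially far from the other. On the sign design, the trace Lasso distinguishes logarithmic rank from linear rank, and no sum of group norms does so. In the other direction, no choice of $P$ avoids the worst-case cost $\sqrt D$ of overlap.

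Apart from Proposition 3, these results compare norms. They do not determine prediction risks under Gaussian noise. The sharp exponents in terms of $p$ for the two distortions between $\mathcal T$ and $\mathcal G$ also remain open.

## References

[1] E. Grave, G. Obozinski, F. Bach. Trace Lasso: a trace norm regularization for correlated designs. NIPS, 2011.

[2] M. Yuan, Y. Lin. Model selection and estimation in regression with grouped variables. *JRSS B*, 2006.

[3] R. Jenatton, J.-Y. Audibert, F. Bach. Structured variable selection with sparsity-inducing norms. *JMLR*, 2011.

[4] L. Jacob, G. Obozinski, J.-P. Vert. Group Lasso with overlap and graph Lasso. ICML, 2009.

[5] G. Obozinski, F. Bach. Convex relaxation for combinatorial penalties. arXiv:1205.1240.

[6] P. Bühlmann, P. Rütimann, S. van de Geer, C.-H. Zhang. Correlated variables in regression: clustering and sparse estimation. arXiv:1209.5908.

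[7] G. Pisier. Some results on Banach spaces without local unconditional structure. *Compositio Math.*, 1978.

[8] A. Andoni, R. Krauthgamer, I. Razenshteyn. Sketching and embedding are equivalent for norms. arXiv:1411.2577.

[9] S. Kwapień, C. Schütt. Some combinatorial and probabilistic inequalities and their application to Banach space theory II. *Studia Math.*, 1989.

[10] A. Naor, G. Schechtman. Pythagorean powers of hypercubes. arXiv:1501.05213.

[11] N. Devanur, S. Dughmi, R. Schwartz, A. Sharma, M. Singh. On the approximation of submodular functions. Preprint, 2013.

[12] R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Math.*, 1994.

[13] M. Rudelson, R. Vershynin. Smallest singular value of a random rectangular matrix. *CPAM*, 2009.

[14] R. Graham, B. Rothschild, J. Spencer. *Ramsey Theory*, 2nd edition. Wiley, 1990.

[15] P. Enflo. On the nonexistence of uniform homeomorphisms between $L_p$-spaces. *Ark. Mat.*, 1969.

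[16] C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.*, 1982.

[17] M. Datar, N. Immorlica, P. Indyk, V. Mirrokni. Locality-sensitive hashing scheme based on $p$-stable distributions. SoCG, 2004.

[18] E. Chlamtac, K. Makarychev, Y. Makarychev. How to play unique games using embeddings. FOCS, 2006.

[19] B. Regula, L. Lami, N. Datta. Tight relations and equivalences between smooth relative entropies. Preprint, 2025.

[20] J. Gao. Quantum union bounds for sequential projective measurements. *Phys. Rev. A*, 2015.

[21] M. Goemans, N. Harvey, S. Iwata, V. Mirrokni. Approximating submodular functions everywhere. SODA, 2009.

[22] U. Haagerup, M. Musat. On the best constants in noncommutative Khintchine-type inequalities. *J. Funct. Anal.*, 2007.

## A Proof of Proposition 2

We equip $V$ with the uniform probability measure. Let $T_\rho f(x)=\mathbb Ef(x\circ\eta)$, where $\eta$ has independent signs with mean $\rho$. This operator is self-adjoint, with eigenvalue $\rho^{|S|}$ on the character $\prod_{j\in S}x_j$.

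### A.1 A pointwise inequality

We need a local form of Borell's reverse hypercontractivity [16]. For $v>0$,
$$(T_{1/4}v)^2\cdot T_{1/2}\big(1/T_{1/2}(v^2)\big)\le1. \tag{5}$$

For $n=1$, it suffices to evaluate at $x=1$ with $v(x)=1+tx$ and $|t|<1$. The claim becomes
$$(1+t/4)^2(1-t/2+t^2)\le1+t^2+t^4.$$
The difference between the two sides is $\frac3{32}t^2(2-5t+10t^2)\ge0$.

For general $n$, let $T^j_\rho$ act on coordinate $j$ only. Set $H_j\phi=1/T^j_{1/2}(1/\phi)$ and $M_j\phi=(T^j_{1/4}\sqrt\phi)^2$. The case $n=1$ says that $H_jT^j_{1/2}\phi\ge M_j\phi$. Since $M_j$ is concave, $M_jT^l_{1/2}\phi\ge T^l_{1/2}M_j\phi$ for $l\ne j$. All these operators preserve pointwise order. Treating the coordinates in turn gives $H_n\cdots H_1T_{1/2}\phi\ge M_n\cdots M_1\phi$. With $\phi=v^2$, this is (5).

### A.2 The list $B$

Let $f,v>0$, and set $\tilde v=T_{1/4}v$ and $\omega=T_{1/2}(v^2)$. We use Cauchy–Schwarz, Jensen's inequality conditionally on $y$, Cauchy–Schwarz again, and finally (5):
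$$\begin{aligned}
m\,\mathbb E[uf\tilde v]&=\mathbb E\sum_i\xi_i\,(f\tilde v)(b_i)\le\sqrt m\;\mathbb E\sqrt{T_{1/2}(f^2\tilde v^2)}\\
&\le\sqrt m\,(\mathbb E\omega)^{1/2}\big(\mathbb E[f^2\tilde v^2\,T_{1/2}(1/\omega)]\big)^{1/2}\le\sqrt m\,\|v\|_{L_2}\|f\|_{L_2}.
\end{aligned}$$
The matrix $T_{1/4}\operatorname{Diag}(u)$ has nonnegative entries, so its operator norm is at most $m^{-1/2}$. Equivalently,
$$m\operatorname{Diag}(u)\,T_{1/16}\operatorname{Diag}(u)\preceq I. \tag{6}$$

### A.3 The list $A$

Define $QF(x)=\mathbb E[\sum_jF(a_j)\mid a_i=x]$. The point $a_i$ is independent of $(h,\epsilon_1,\dots,\epsilon_m)$. For $j\ne i$, conditionally on $\epsilon_i\circ\epsilon_j$, the entries of $a_i\circ a_j$ are independent signs. Their mean $\bar\epsilon$ is the average of the entries of $\epsilon_i\circ\epsilon_j$. Thus
$$Q=I+(m-1)\,\mathbb E\,T_{\bar\epsilon}.$$
By Hoeffding's inequality,
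$$\mathbb E\,\bar\epsilon^{\,|S|}\le16^{-|S|}+2e^{-r/512}\le16^{-|S|}+1/m.$$
Hence $Q\preceq2I+mT_{1/16}$. Since $0\le u\le1$, inequality (6) gives $\operatorname{Diag}(u)Q\operatorname{Diag}(u)\preceq3I$.

This last matrix is symmetric with nonnegative entries, so its spectral radius is at most $3$. The same holds for $\operatorname{Diag}(u)^2Q$. Therefore
$$F=\sum_{k\ge0}\big(\tfrac14\operatorname{Diag}(u)^2Q\big)^k\mathbf 1$$
converges, with $F\ge1$ and $u^2QF\le4F$. Set $z_i^2=F(a_i)/\sum_jF(a_j)$. Then $\mathbb E[z_i^{-2}\mid a_i=x]=QF(x)/F(x)$, which proves the claim. ∎

## B Proof of Proposition 3

Let $f$ be a sign-invariant norm, let $v\ge0$, and let $\hat w=\operatorname{prox}_f(v)$. Then $0\le\hat w\le v$, since clipping to this range increases neither term of the objective. The optimality conditions say that $v-\hat w$ lies in the dual unit ball and that $f(\hat w)=\langle v-\hat w,\hat w\rangle$.

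*Upper bound.* For $f=\Omega_X/c_0$, the residual $\zeta=w_A-\operatorname{prox}_f(w_A)$ is supported on $A$. By (2), $\|\zeta\|_2^2\le f(\zeta)\le\sqrt r\,\|\zeta\|_2/c_0$. On the event (3), $w_B$ lies in the dual unit ball, so $\operatorname{prox}_f(w_B)=0$. Thus $R(f)\le r/c_0^2+2me^{-c_0n}$.

*Lower bound.* Suppose $R(N)\le\delta m$ with $\delta=10^{-3}$. Let $\hat w=\operatorname{prox}_N(w_A)$, and set
$$\alpha_i=\frac{\hat w(a_i)}{w_A(a_i)},\qquad\beta_i=\frac{\operatorname{prox}_N(w_B)(b_i)}{w_B(b_i)}.$$
For an independent uniform index $J\in[m]$, we have $\mathbb E(1-\alpha_J)^2\le\delta$ and $\mathbb E\beta_J^2\le\delta$.

By the form of the dual ball, $w_B-\operatorname{prox}_N(w_B)=\sum_gd^g\circ s^g$ with $\|s^g\|_2\le1$. The vectors $\xi^g_i=|s^g(b_i)|/w_B(b_i)$ have norm at most one, and $1-\beta_i\le\sum_gd^g(b_i)\xi_i^g$. Let $u^g$ and $z^g$ be given by Proposition 2, and set
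$$U=\sum_gd^g\circ u^g,\qquad Z_i=\sum_gd^g(a_i)z_i^g .$$

We have $U(x)\ge1-\mathbb E[\beta_J\mid b_J=x]$. Since $a_J$ and $b_J$ have the same law, $\mathbb P(U(a_J)<1/2)\le4\delta$. Similarly, $\mathbb P(\alpha_J<1/2)\le4\delta$.

Convexity of $t\mapsto t^{-2}$, with weights $d^gu^g/U$, and Proposition 2 give $\mathbb E\,(U(a_J)/Z_J)^2\le4$. Hence $\mathbb P(Z_J<U(a_J)/4)\le1/4$. It follows that $Z_J\alpha_J\ge1/16$ with probability at least $3/4-8\delta$. By Cauchy–Schwarz in each group,
$$\mathbb EN(\hat w)\ge\mathbb E\sum_iZ_i\alpha_i\ge0.046\,m .$$
But $N(\hat w)=\sum_i\alpha_i(1-\alpha_i)$ has mean at most $\sqrt\delta\,m<0.032\,m$, a contradiction. ∎

## C Proof of Proposition 1(a)

By (1), we may assume $n\ge36$. Let $k$ be the largest integer with $k\,36^k\le n$, so that $k\ge c\log n$.

### C.1 Random groups

The construction combines locality-sensitive hashing [17] with the subsampling idea of orthogonal separators [18]. Fix $\delta>0$, and let $\ell=\delta/36$. Draw a standard Gaussian $k\times n$ matrix $\Gamma$, and partition $\mathbb R^n$ into cells according to $\lfloor\Gamma x/\ell\rfloor\in\mathbb Z^k$. Keep each cell independently with probability $36^{-k}$. Let $f_\delta$ equal $36^k$ on the kept cells and zero elsewhere. It has two properties.

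**(i)** We have $\mathbb Ef_\delta(x)=1$ and $\mathbb Ef_\delta(x)f_\delta(x')\le36^k$. If $\|x-x'\|_2\ge\delta$, then $\mathbb Ef_\delta(x)f_\delta(x')\le2$.

Indeed, two such points share a cell with probability at most $(\ell/\delta)^k=36^{-k}$.

**(ii)** If $R\succeq0$ and $\operatorname{tr}R\le k\ell^2$, then $f_\delta$ vanishes on the ellipsoid $\{R^{1/2}z:\|z\|_2\le1\}$ with probability at least $1-4^{-k}$.

To see this, let $Q=\Gamma R\Gamma^\top/\ell^2$, and let $\mathbb B$ be the unit ball of $\mathbb R^k$. The unit cubes meeting $Q^{1/2}\mathbb B$ lie in $Q^{1/2}\mathbb B+\sqrt k\,\mathbb B\subset(2Q+2kI)^{1/2}\mathbb B$. Using $\operatorname{vol}(\mathbb B)\le(2\pi e/k)^{k/2}$ and Hadamard's inequality, their number is at most
$$(4\pi e)^{k/2}\prod_{l=1}^k(1+Q_{ll}/k)^{1/2}.$$
The $Q_{ll}$ are independent with mean at most $k$. The expected number of cells meeting the ellipsoid is thus at most $(8\pi e)^{k/2}\le9^k$. A union bound gives (ii).

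Draw independent functions $f_\delta$ for the dyadic scales $\delta\in[k^{-1/2},1]$, and define
$$N_0(w)=\mathbb E\Big(k\sum_iw_i^2\sum_\delta\delta^2f_\delta(x_i)\Big)^{1/2},\qquad N=\|\cdot\|_2+N_0 .$$
The array $(f_\delta(x_i))$ takes finitely many values, so $N\in\mathcal G$. Fix $w\ne0$, and write $\Omega=\Omega_X(w)$. We show that $N(w)\le44\,\Omega$ and $\Omega\le7\sqrt{n/k}\,N(w)$.

### C.2 Upper bound on $N$

Let $S=(X\operatorname{Diag}(w)^2X^\top)^{1/2}$. For $w_i\neq0$, the column $x_i$ lies in the range of $S$, and we set $q_i=x_i^\top S^+x_i$, where $S^+$ is the pseudo-inverse. Then $\operatorname{tr}S=\sum_iw_i^2q_i=\Omega$. Call a pair $(i,\delta)$ *good* if $\Omega q_i\le k(\delta/36)^2$.

For each $i$, the sum of $k\delta^2$ over the bad pairs is at most $\frac43\,36^2\,\Omega q_i$. By Jensen's inequality, the bad pairs contribute at most $36\sqrt{4/3}\,\Omega\le42\,\Omega$ to $N_0(w)$.

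At a fixed scale, the good columns lie in the ellipsoid of (ii) with $R=k\ell^2S/\Omega$. By (ii) and Cauchy–Schwarz, the good pairs contribute at most $\sum_\delta\sqrt k\,\delta\,2^{-k}\|w\|_2\le\|w\|_2$. With (1), this gives $N(w)\le44\,\Omega$.

### C.3 Lower bound on $N$

Choose an $n\times p$ matrix $M$ with $\|M\|_{op}\le1$ and $\Omega=\sum_iw_i\langle M_i,x_i\rangle$, where $M_i$ are its columns. Set $\mu_i=\|M_i\|_2$ and $\theta_i=|\langle M_i,x_i\rangle|/\mu_i$, with $0/0=0$. Then $\sum_i\mu_i^2\le n$ and $\Omega\le\sum_i|w_i|\mu_i\theta_i$.

Let $\mathcal I=\{i:\theta_i\ge4/\sqrt k\}$. The indices outside $\mathcal I$ contribute at most $4\sqrt{n/k}\,\|w\|_2$ to the last sum. For $i\in\mathcal I$, choose the dyadic scale $\delta_i\in(\theta_i/4,\theta_i/2]$, and set $\phi_i=f_{\delta_i}(x_i)$. Let $W=\sum_{j\in\mathcal I}\mu_j^2\phi_j$.

Fix $i\in\mathcal I$, and consider the $j\in\mathcal I$ with $\delta_j=\delta_i$ and $\|x_j-x_i\|_2<\delta_i$. They satisfy $|\langle M_j,x_i\rangle|\ge\mu_j(\theta_j-\delta_i)\ge\mu_j\delta_i$. Since $\|M^\top x_i\|_2\le1$, their total weight $\sum\mu_j^2$ is at most $\delta_i^{-2}\le k$. By (i) and independence across scales,
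$$\mathbb E[\phi_iW]\le2n+k\,36^k\le3n .$$
Jensen's inequality for the probability measure $\phi_i\,d\mathbb P$ gives $\mathbb E[\phi_iW^{-1/2}]\ge(3n)^{-1/2}$. By Cauchy–Schwarz,
$$N_0(w)\ge\sqrt k\;\mathbb E\sum_{i\in\mathcal I}\frac{|w_i|\delta_i\mu_i\phi_i}{\sqrt W}\ge\frac14\sqrt{\frac k{3n}}\sum_{i\in\mathcal I}|w_i|\mu_i\theta_i .$$
Hence $\Omega\le7\sqrt{n/k}\,N(w)$. ∎

## D Proof of Proposition 5

Fix $D=2^{16}$, $s=D^6$, $m=s^{3D}D^4$ and $V=[m]^D$. For positive semidefinite matrices $(\rho_v)_{v\in V}$ and a list $E$, set
$$\Phi(E)=\frac1{|E|}\operatorname{tr}\Big(\sum_{v\in E}\rho_v\Big)^{3/4}.$$
We use three random lists. The list $O$ is one uniform point, and $B$ consists of $m$ independent uniform points. The list $L$ consists of $s$ independent uniform points on a uniformly chosen axis-parallel line.

### D.1 An inequality for matrices

We claim that every family $(\rho_v)$ satisfies
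$$\mathbb E\Phi(B)\le4D^{-3/8}\big(\mathbb E\Phi(O)+D^{3/2}\,\mathbb E\Phi(L)\big). \tag{7}$$
Assume that the family is not identically zero. Write $\varrho_v=\rho_v^{3/4}$, $\tau=\mathbb E\Phi(O)$ and $\epsilon=\mathbb E\Phi(L)$. Let $\epsilon_t>0$ be the mean of $\Phi(L)$ given that the line has direction $t$, so that $\sum_t\epsilon_t=D\epsilon$. Below, $v$ is uniform on $V$.

*Step 1: one direction.* Let $\psi(j)$ be the mean of $\operatorname{tr}(\sum\rho)^{3/4}$, where the sum is over $j$ independent points on a random line in direction $t$. Since $\psi(0)=0$ and $\psi(s)=s\epsilon_t$, some $j\le s$ satisfies $\psi(j)-\psi(j-1)\le\epsilon_t$.

Let $Y$ be the sum of $\rho$ over $j-1$ independent points of the line through $v$ in direction $t$. Set
$$Y_t=\mathbb E[Y^{3/4}\mid v],\qquad\Delta_t=\mathbb E[(Y+\rho_v)^{3/4}-Y^{3/4}\mid v].$$
Then $Y_t$ does not depend on $v_t$. Operator monotonicity of the power $3/4$ gives
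$$\Delta_t\succeq0,\qquad\varrho_v\preceq Y_t+\Delta_t,\qquad\mathbb E\operatorname{tr}Y_t\le s\epsilon_t,\qquad\mathbb E\operatorname{tr}\Delta_t\le\epsilon_t .$$

*Step 2: all directions.* Let $G_0=\varrho_v$, and let $G_t=\lambda_t\,\mathbb E[Y_t\mid v_{t+1},\dots,v_D]$ with $\lambda_t=s^{t-1}\tau/\epsilon_t$. Then $\mathbb E\operatorname{tr}G_t\le s^t\tau$, and $G_D$ is constant.

With $W=G_{t-1}+G_t$ and pseudo-inverses, define
$$C_t=W^{-1/2}(W^{1/2}G_tW^{1/2})^{1/2}W^{-1/2}.$$
This use of the matrix geometric mean follows [19]. We have $0\preceq C_t\preceq I$ and $C_tWC_t=G_t$. Consequently $C_tG_{t-1}C_t\preceq G_t$, and
$$\operatorname{tr}G_t(I-C_t)\le\operatorname{tr}W(I-C_t^2)=\operatorname{tr}G_{t-1}.$$
Since $C_t$ depends only on $v_t,\dots,v_D$, this gives $\mathbb E\operatorname{tr}Y_t(I-C_t)\le\epsilon_t$. By Step 1, $\mathbb E\operatorname{tr}\varrho_v(I-C_t)\le2\epsilon_t$.

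Let $h=\varrho_v^{1/2}$, $h_0=h$ and $h_t=C_th_{t-1}$. As in the quantum union bound [20], the errors add in squares. Indeed, convexity in an eigenbasis of $C_t$ gives
$$\|h-h_t\|_F^2=\|(I-C_t)h+C_t(h-h_{t-1})\|_F^2\le\operatorname{tr}\varrho_v(I-C_t)+\|h-h_{t-1}\|_F^2 .$$
Hence $\mathbb E\|h-h_D\|_F^2\le2D\epsilon$. Also $h_Dh_D^\top\preceq G_D$, so $h_D=G_D^{1/2}U_v$ with $\|U_v\|_{op}\le1$.

*Step 3: the list $B$.* Write $\|\cdot\|_{S_q}$ for the Schatten norms. We have $m\Phi(B)=\|Z\|_{S_{3/2}}^{3/2}$ for the block row $Z=[\rho_v^{1/2}]_{v\in B}$. Split $Z=Z'+Z''$, where
$$Z'=[(h-h_D)\rho_v^{1/8}]_{v\in B},\qquad Z''=G_D^{1/2}\,[U_v\rho_v^{1/8}]_{v\in B}.$$
Apply Hölder's inequality with exponents $2$ and $6$. For $Z'$, factor out the block-diagonal matrix of the $\rho_v^{1/8}$. For $Z''$, also use the triangle inequality in $S_3$. This gives
$$\|Z'\|_{S_{3/2}}^{3/2}\le\Big(\sum_B\|h-h_D\|_F^2\Big)^{3/4}\Big(\sum_B\operatorname{tr}\varrho_v\Big)^{1/4},$$
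$$\|Z''\|_{S_{3/2}}^{3/2}\le(\operatorname{tr}G_D)^{3/4}\Big(\sum_B(\operatorname{tr}\varrho_v)^{1/3}\Big)^{3/4}.$$
The means are at most $m(2D\epsilon)^{3/4}\tau^{1/4}$ and $s^{3D/4}m^{3/4}\tau=m\tau/D$, respectively. Therefore
$$\mathbb E\Phi(B)\le\sqrt2\big((2D\epsilon)^{3/4}\tau^{1/4}+\tau/D\big).$$
Since $(D\epsilon)^{3/4}\tau^{1/4}\le D^{-3/8}(D^{3/2}\epsilon+\tau)$, this proves (7).

### D.2 Tensorization

Index the variables by $V^k$. Each $t\in[D]^k$ defines a partition of the points $(v^1,\dots,v^k)$ according to $(v^1_{t_1},\dots,v^k_{t_k})$. Let $N$ be the average of the corresponding $D^k$ group Lassos. Suppose $\Omega_P\le N\le K\Omega_P$, and take $\rho_v=x_vx_v^\top$.

Let $B_*$ be a product of $k$ independent copies of $B$. For $J\subset[k]$, let $A_J$ be a product of independent lists, distributed as $L$ for the indices in $J$ and as $O$ for the others. Sums of positive semidefinite matrices are positive semidefinite, so (7) applies to one factor at a time:
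$$\mathbb E\Phi(B_*)\le(4D^{-3/8})^k\sum_JD^{3|J|/2}\,\mathbb E\Phi(A_J). \tag{8}$$

Fix a realization of $A_J$, and let $j=|J|$. A sublist $E$ of size $i$ meeting $R$ parts of a partition has group Lasso norm at most $\min(i,\sqrt{iR})\le i^{5/6}R^{1/6}$. Here $R\le s^\nu$, where $\nu$ counts the $l\in J$ for which $t_l$ is the direction of the $l$-th line. Averaging over $t$ gives
$$\Omega_P(w_E)\le i^{5/6}(1+s^{1/6}/D)^j=2^ji^{5/6}.$$

Order the $s^j$ columns of $A_J$ greedily, each being farthest from the span of the previous ones. Let $\delta_1\ge\delta_2\ge\dots$ be the distances. By the QR factorization, the first $i$ columns have trace norm at least $i\delta_i$. Thus $\delta_i\le2^ji^{-1/6}$.

All columns are within $\delta_i$ of a subspace of dimension at most $i-1$. The singular values $\sigma_l$ of their matrix therefore satisfy
$$i\,\sigma_{2i-1}^2\le\sum_{l\ge i}\sigma_l^2\le s^j4^ji^{-1/3}.$$
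Summing the $\sigma_l^{3/2}$ gives $\Phi(A_J)\le2(1+k\log s)(2/D)^{3j/2}$. By (8) and the value of $D$,
$$\mathbb E\Phi(B_*)\le2(1+k\log s)\,4^{-k}.$$

On the other hand, $B_*$ meets on average at least $(m/2)^k$ parts of each partition, so $\mathbb EN(w_{B_*})\ge(m/2)^k$. Jensen's inequality over the $m^k$ singular values gives $\Phi(B_*)\ge(\Omega_P(w_{B_*})/m^k)^{3/2}$. Hence $\mathbb E\Phi(B_*)\ge(2^{-k}/K)^{3/2}$, and
$$K^{3/2}\ge\frac{2^{k/2}}{2(1+k\log s)}.$$
The dimension is $m^{Dk}$, where $m$ and $D$ are constants. Adding singleton groups covers the intermediate dimensions. ∎

## E Proof of Proposition 6

*Upper bound.* We use a volume-maximizing argument, in the spirit of [21]. Rescale the variables so that $N$ equals one on each basis vector. The set $\mathcal S=\{u\circ u:N^*(u)\le1\}$, where $N^*$ is the dual norm, is convex, contains the simplex and lies in $[0,1]^p$. Moreover, $N(w)=\max_{s\in\mathcal S}\sum_i|w_i|\sqrt{s_i}$.

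Let $s^*$ maximize $\sum_i\log s_i$ on $\mathcal S$. Optimality gives $\sum_is_i/s_i^*\le p$ on $\mathcal S$. Set $H=\{i:s_i^*\ge p^{-1/2}\}$ and
$$N'(w)=p^{-1/4}\sum_{i\in H}|w_i|+\Big(\sum_{i\notin H}w_i^2\Big)^{1/2}.$$
Every $s\in\mathcal S$ has $\sum_{i\notin H}s_i\le\sqrt p$, so $N\le p^{1/4}N'$. Now take for $s$ the midpoint of $s^*$ and of the point of the simplex proportional to $(w_i^2\,1_{i\notin H})_i$, or $s=s^*$ if that vector is zero. This gives $N\ge N'/\sqrt2$. Finally, $N'$ has overlap one, so $N'\in\mathcal T$.

*Lower bound.* Let $A$ be a uniform line of $\mathbb F_q^2$, and let $B=\{(t,t^2+b):t\in\mathbb F_q\}$ with $b$ uniform. Each point belongs to either set with probability $1/q$. Two distinct points belong to $A$ with probability $\pi=1/(q(q+1))$. We have $N(w_A)\le\sqrt q$. A line meets $B$ in at most two points, so $N^*(w_B)\le\sqrt2$ and $N(w_B)\ge q/\sqrt2$. It therefore suffices to prove that, for every $P$,
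$$\mathbb E\,\Omega_P(w_B)\le\sqrt2\;\mathbb E\,\Omega_P(w_A). \tag{9}$$

We use the truncation method of Haagerup and Musat [22]. Call a family of vectors $(u_v)$ *feasible* if $\|u_v\|_2\le1$ and $\frac1q\sum_vu_vu_v^\top\preceq I$. Let $\Psi$ be the maximum of $\frac1q\sum_v\langle u_v,x_v\rangle$ over feasible families.

Let $R$ be a random matrix whose columns vanish outside $E$, where $E$ is $A$ or $B$. Set $\bar R_v=\mathbb E[R_v\mid v\in E]$. Then $\mathbb E\langle R,P\rangle=\frac1q\sum_v\langle\bar R_v,x_v\rangle$, and Jensen's inequality gives
$$\frac1q\sum_v\bar R_v\bar R_v^\top\preceq\mathbb E\,RR^\top,\qquad\|\bar R_v\|_2^2\le\mathbb E[(R^\top R)_{vv}\mid v\in E]. \tag{10}$$
Taking for $R$ the polar factor of $P\operatorname{Diag}(w_B)$ shows that $\mathbb E\,\Omega_P(w_B)\le\Psi$.

Now let $(u_v)$ attain $\Psi$, and let $U$ have columns $u_v1_{v\in A}$. Then
$$\mathbb E(UU^\top)^2=\Big(\frac1q-\pi\Big)\sum_v(u_vu_v^\top)^2+\pi\Big(\sum_vu_vu_v^\top\Big)^2\preceq2I,$$
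$$\mathbb E\big[((U^\top U)^2)_{vv}\mid v\in A\big]=\|u_v\|_2^4+\frac1{q+1}\sum_{v'\ne v}\langle u_v,u_{v'}\rangle^2\le2 .$$
Obtain $R$ from $U$ by replacing each singular value $\sigma$ with $(\sigma-2^{-1/2})_+$. Since $(\sigma-2^{-1/2})_+^2\le\sigma^4/8$, the two bounds above and (10) show that $(2\bar R_v)$ is feasible. The matrix $U-R$ is supported on $A$ and has operator norm at most $2^{-1/2}$. Hence
$$\Psi=\mathbb E\langle U-R,P\rangle+\mathbb E\langle R,P\rangle\le2^{-1/2}\,\mathbb E\,\Omega_P(w_A)+\Psi/2 .$$
This proves (9). ∎
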